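\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\title{Reversibility and On-Line Compression:\\ A Tight Trade-off of Space for Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n$-bit record $x$ can be erased by an otherwise reversible computation with $C(x)+O(\log n)$ irreversible bit operations, where $C$ is Kolmogorov complexity. We show that this limit cannot be met on-line. If the record arrives bit by bit and the cost is assessed after every bit, then the least worst-case overhead is $\sqrt{2n}\pm O(\log n)$. Next we consider a reversible machine that prints a record and, after each output bit, holds a description of the remainder at most $D$ bits longer than the shortest one. Time and scratch space between these moments are unlimited. If the machine may erase $E$ bits, then the least $D$ that suffices for all records of length $n$ is $\sqrt{E^2+2n}-E\pm O(\log n)$. These results are unconditional. Finally, assuming witness encryption and the randomized exponential time hypothesis, we show that the factor two in Li and Vit\'anyi's bound on time-limited irreversibility cost is optimal for erasure with side information.
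\end{abstract}

\section{Introduction}

Landauer's principle charges $k_BT\ln 2$ of heat for each bit that a computer erases, and nothing for a logically reversible step \cite{La61}. Every computation can be made reversible \cite{Be73}, but a reversible computer accumulates records that it must some day discard. It pays to compress them first. Li and Vit\'anyi \cite{LV96} measure the cost of a computation by the number of bits that are irreversibly provided or erased. Their Fundamental theorem, also proved in \cite{BGLVZ}, implies that discarding an $n$-bit record $x$ costs $C(x)+O(\log n)$.

The logarithmic term has a simple origin. A search for short programs cannot tell when it has finished, so the machine is told the number $C(x)$. This presupposes a finished record. But a log of measurements grows one entry at a time, and a machine that keeps it compressed must decide again and again when to stop searching. One might hope that $O(\log n)$ bits still suffice. After all, given $x$, the sum of the complexities of its prefixes determines each of these complexities. We show that the hope is unfounded, and determine the true price.

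\subsection{Outline of the Paper}

{\bf Space for energy.}
Suppose a machine reads $n$ bits, and after each one holds a description of what it has read that is within $D$ bits of the shortest. Let $E$ bits be irreversibly provided. Up to an additive $O(\log n)$ in $D$, this is possible for all records precisely when
\[ n\le DE+D^2/2 \]
(Theorem~\ref{th.main}). Reversing time gives the same law for a machine that prints a record and \emph{erases} $E$ bits. An ordinary machine can print with $D=O(\log n)$. A fully reversible one needs $D\approx\sqrt{2n}$ in the worst case, although printing destroys no information.

{\bf On-line erasure.}
If the cost of erasure is to be nearly minimal whenever the record happens to end, then the worst-case overhead rises from $O(\log n)$ to $\sqrt{2n}\pm O(\log n)$ (Theorem~\ref{th.erase}).

{\bf Hierarchy and extreme trade-offs.}
A single record exhibits the trade-off over almost the whole range of $D$, up to a logarithmic factor in $E$. For constant $D$ the number of irreversible operations is linear in $n$. There are also records for which a program that computes the complexity of every prefix, given that prefix, must have linear length.

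Like the Fundamental theorem, all these results concern ultimate limits. They place no bound on time, and memory is measured only between the bits of the record.

{\bf Time for energy.}
Under a time bound, the method of \cite{LV96} provides a program and later erases it, and so pays for it twice. Assuming witness encryption and the randomized exponential time hypothesis, no constant below two works for all pairs $x,y$ (Theorem~\ref{th.time}). We do not prove this for erasure without side information.

\subsection{Previous Work}

Trade-offs between space and erasure were obtained for pebble games in \cite{LV96,LTV98}. Thumann and Soloveichik \cite{TS26} find optimal schedules when both moves and erasures have a price. The conjecture in \cite{LV96} that the pebbling lower bound applies to all reversible simulations was refuted in \cite{LMT00}. Our lower bound applies to all machines, but concerns a different task, in which memory is compared with its minimum at every stage. Zurek \cite{Zu89} includes the complexity of an observer's record in physical entropy; our results give the price of actually keeping a growing record near that size. Finite-state machines acting on individual sequences are treated in \cite{Me26}.

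The closest lower bounds concern one string at a time. G\'acs \cite{Ga74} showed that $C(C(x)|x)$ can be almost $\log n$. The optimal bound $\log n-O(1)$ is proved by a game argument in \cite{BS14}; see also \cite{BBF06}. We know of no earlier superlogarithmic bound for the on-line problem. If only the \emph{decoder} has to be effective and on-line, then logarithmic overhead does suffice \cite{BL19}.

Our upper bound uses the staircase approximation of Lipschitz functions from \cite{KT59}. Our lower bound exploits the familiar dilemma of the game proofs, whether to wait for a shorter program or to commit. The work lies in repeating that dilemma along one string, with the optimal gain each time.

The time-limited problem is raised in \cite{LV96} and again in \cite{Vi05}. Our treatment combines two known ideas: witness encryption makes conditional complexity hard to approximate \cite{HIR23}, and a saving in guessed bits can be iterated \cite{PP10}. Related optimal hardness results are derived from obfuscation in \cite{IL25}.

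\section{On-Line Reversible Computation}

Strings are binary and logarithms have base two. We write $\epsilon$ for the empty string and $x_{1:i}$ for the first $i$ bits of $x$. Records have length $n\ge2$. The plain Kolmogorov complexity $C$ refers to a fixed universal machine $U$. Constants in $O(\cdot)$ may depend on the machines under discussion.

We use Bennett's construction in the following form.

\begin{lemma}[\cite{Be73}]\label{lem.bennett}
For partial recursive $F$ and $G$ there is a reversible Turing machine that replaces $\alpha$ by $F(\alpha)$, leaving nothing else on its tapes, whenever $G(F(\alpha))=\alpha$.
\end{lemma}

\begin{definition}
An \emph{on-line machine} is a deterministic Turing machine with three ports. Through the \emph{record} port and the \emph{supply} port it can move the next incoming bit into a blank cell. Through the \emph{waste} port it can move a bit out, leaving a blank. Supply bits are called \emph{provided}, and waste bits \emph{erased}.

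The machine is \emph{at rest} in its start state, which is never re-entered, and in one other designated state. At rest its heads are in standard position and its tapes hold just one binary string, the \emph{memory}. Between consecutive rests it takes exactly one record bit. Thus a \emph{run} on $x$ has memories $m_0,m_1,\ldots,m_n$. The machine is \emph{reversible} if its instructions can be executed backward deterministically, a port instruction being undone by moving the bit back.
\end{definition}

The supply may depend on the whole of $x$, and so may $m_0$ unless we say otherwise. With a wrong supply the machine need not come to rest.

\begin{definition}
A \emph{store} is an on-line machine, not necessarily reversible, together with a partial recursive \emph{decoder} $\delta$. A run on $x$ has \emph{excess at most $D$} if
\[ \delta(m_i)=x_{1:i}\quad\mbox{and}\quad |m_i|\le C(x_{1:i})+D\qquad(0\le i\le n). \]
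A \emph{printer} is a reversible store run backward. It emits $x_n,\ldots,x_1$, and at each rest it holds a description of the part not yet emitted. It erases the bits that the store is provided with, and conversely.
\end{definition}

\begin{definition}
Start a reversible on-line machine with empty memory. Suppose that on reaching $m_i$ it has been provided with $e_i$ bits and has erased the string $q_i$. Stopping there and wiping the memory disposes of $x_{1:i}$ at cost $e_i+|q_i|+|m_i|$. The \emph{overhead} of the run is
\[ \max_{0\le i\le n}\bigl(e_i+|q_i|+|m_i|-C(x_{1:i})\bigr). \]
\end{definition}

We also need a variant of the standard fact that a string has few nearly shortest descriptions.

\begin{lemma}\label{lem.few}
Fix a decoder $\delta$. For every string $u$ and all $d,\ell\ge0$, the number of $s$ with $|s|\le C(u)+d$ and $\delta(s)\in u\{0,1\}^\ell$ is at most $2^{d+O(\log(d+\ell+2))}$.
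\end{lemma}

\begin{proof}
Suppose there are at least $2^r$ such $s$, and put $h=C(u)+d$. Consider the strings $u'$ for which at least $2^r$ strings $s$ of length at most $h$ satisfy $\delta(s)\in u'\{0,1\}^\ell$. Each $s$ counts for at most one $u'$, so there are fewer than $2^{h+1-r}$ of these. They can be enumerated from $h,r,\ell$.

Describe $u$ by $r$ and $\ell$ in self-delimiting form, followed by its index in exactly $h+1-r$ bits. The length of the index reveals $h$. Hence $C(u)\le C(u)+d-r+O(\log(r+\ell+2))$, and so $r\le d+O(\log(d+\ell+2))$.
\end{proof}

\section{Trading Space for Energy}

\subsection{Keeping a Record Compressed}\label{sec.upper}

Cut the record into blocks of lengths $\ell_1,\ell_2,\ldots$, the last block possibly incomplete. We require
\[ 1\le\ell_j\le 2n\quad\mbox{and}\quad \ell_{j+1}\ge\ell_j-1, \]
and that these lengths are specified by a self-delimiting program $\pi$ of $O(\log n)$ bits. Position $0$ forms block $0$, with $\ell_0=0$. One bit of advice per block turns out to be enough, and past advice takes almost no room.

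\begin{lemma}\label{lem.code}
There are partial recursive functions $F,G$ with the following property. For every $x$ of length $n$ and every $\pi$ as above there are bits $a_1,a_2,\ldots$ such that, for each position $i$ in block $j$, the triple $\alpha_i=(\pi,x_{1:i},a_1\ldots a_j)$ satisfies $G(F(\alpha_i))=\alpha_i$. The string $F(\alpha_i)$ is self-delimiting, and
\[ |F(\alpha_i)|\le C(x_{1:i})+\ell_j+O(\log n). \]
\end{lemma}

\begin{proof}
We first smooth the complexity function. Put
\[ \kappa(u)=\min\{C(y)+|u|-l:\ 0\le l\le|u|,\ y\mbox{ begins with }u_{1:l}\}. \]
Then $\kappa(u)\le C(u)$, and the set $A=\{(u,h):\kappa(u)\le h\}$ is recursively enumerable. Fix an enumeration of $A$ without repetitions.

\begin{claim}\label{cl.kappa}
For each bit $b$ we have $\kappa(u)\le\kappa(ub)\le\kappa(u)+1$. At most $(i+1)2^{h+1}$ strings $u$ of length $i$ have $\kappa(u)\le h$.
\end{claim}

\begin{proof}
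A pair $(l,y)$ for $u$ serves for $ub$ at one more bit. A pair $(l,y)$ for $ub$ gives the pair $(\min\{l,|u|\},y)$ for $u$ at no greater value. For the count, fix $l$. There are fewer than $2^{h-(i-l)+1}$ choices of $y$, and $2^{i-l}$ choices of the remaining bits of $u$.
\end{proof}

Pad $x$ with zeros to complete its last block, and let block $j$ end at position $i_j$. We define \emph{levels} $h(i)$, beginning with $h(0)=\kappa(\epsilon)$. For block $j$, write $h=h(i_{j-1})$.
\begin{itemize}
\item If $\kappa(x_{1:i_j})\le h-1$, the block is \emph{flat}. Put $a_j=0$, and $h(i)=h-1$ throughout the block. The pair $(x_{1:i_j},h-1)\in A$ is its \emph{certificate}.
\item Otherwise the block is \emph{rising}. Put $a_j=1$, and $h(i)=h+i-i_{j-1}$ throughout the block.
\end{itemize}

\begin{claim}\label{cl.level}
For $i$ in block $j$, the gap $h(i)-\kappa(x_{1:i})$ lies between $0$ and $\ell_j$.
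\end{claim}

\begin{proof}
Use induction on $j$ and Claim~\ref{cl.kappa}. In a flat block the gap is nonincreasing. It starts at no more than $\ell_{j-1}-1\le\ell_j$, and it ends nonnegative. In a rising block the gap is nondecreasing from its previous nonnegative value. It ends at no more than $\ell_j$, because $\kappa(x_{1:i_j})\ge h$.
\end{proof}

Among the certificates of the flat blocks before block $j$, let $(x_{1:i^*},h^*)$ be the one enumerated last. Use a special mark if there is none. The string $F(\alpha_i)$ consists of
\[ \pi,\ i,\ h(i),\ a_j,\ i^*,\ h^* \]
in self-delimiting form, omitting $a_j$ if $j=0$. These are followed by the index of $x_{1:i}$, in order of enumeration, among the $u$ of length $i$ with $(u,h(i))\in A$. The index is written with $h(i)+1+\lceil\log(i+1)\rceil$ bits. The two claims give the length bound. All of this can be computed from $\alpha_i$, since the advice bits determine the levels and tell us which certificates to wait for.

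The function $G$ first recovers $x_{1:i}$ from its index. It then enumerates $A$ until $(x_{1:i^*},h^*)$ appears. The finite set $A^*$ so obtained, empty in the case of the special mark, contains the certificates of all earlier flat blocks. Hence for $l=1,\ldots,j-1$ in turn, $a_l=0$ if and only if $(x_{1:i_l},h(i_{l-1})-1)\in A^*$. This recovers $\alpha_i$.
\end{proof}

The lemma yields a store. Let $\pi$ also specify a number $r$. The first $r$ advice bits are placed in the initial memory, and the others come from the supply. At rest, the memory is $F(\alpha_i)$ followed by those of the first $r$ advice bits that are still unused. One round goes as follows.
\begin{enumerate}
\item Replace $F(\alpha_i)$ by $\alpha_i$.
\item Take in $x_{i+1}$. If it opens block $j+1$, also take $a_{j+1}$, from memory if $j+1\le r$ and from the supply otherwise. This gives $\alpha_{i+1}$.
\item Replace $\alpha_{i+1}$ by $F(\alpha_{i+1})$.
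\end{enumerate}
Steps 1 and 3 are reversible by Lemma~\ref{lem.bennett}. Step 2 only moves bits, in a manner determined by $\pi$ and $i$. So this store is reversible and erases nothing.

\subsection{Records That Resist}

We give weight $2^{-e}$ to a memory that can be reached with $e$ provided bits. We then extend the record by blocks, each of which destroys half of the total weight. It is convenient to isolate the properties of weights that we use.

\begin{definition}
Fix a decoder $\delta$. A \emph{history} is a list $H=(u_0,h_0),\ldots,(u_j,h_j)$, possibly empty, in which each string $u_l$ is a proper prefix of the next and the $h_l$ are integers. A \emph{weighting} assigns a number $w(H,y,s)\in[0,1]$ to every history $H$, every $y$ extending the strings of $H$, and every string $s$, subject to three conditions.
\begin{description}
\item[(W1)] The function $w$ is computably approximable from below.
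\item[(W2)] We have $w(H,y,s)=0$ unless $\delta(s)=y$.
\item[(W3)] If $H$ consists of $H'$ followed by $(u,h)$, put $W(H)=\sum_{|s|\le h}w(H',u,s)$. Then $\sum_s w(H,y,s)\le W(H)$ for every $y$ extending $u$.
\end{description}
\end{definition}

A run of a store \emph{passes} $H$ if, for each $(u,h)$ in $H$, its memory $m$ after reading $u$ satisfies $\delta(m)=u$ and $|m|\le h$.

\begin{lemma}\label{lem.weight}
Given a store, let $w(H,y,s)$ be the largest $2^{-e}$ such that some run on $y$ passes $H$, is provided with $e$ bits, and ends with memory $s$, where $\delta(s)=y$. Let it be $0$ if there is no such run. This is a weighting. The same holds if only runs with one prescribed initial memory are admitted.
\end{lemma}

\begin{proof}
Only (W3) needs an argument. For each $s$ of positive weight choose an optimal run, and cut it at the rest after $u$. The first part passes $H'$ and ends with a memory $s'$ such that $\delta(s')=u$ and $|s'|\le h$. The second part takes some string $p$ from the supply. Thus $w(H,y,s)\le w(H',u,s')2^{-|p|}$.

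The machine is deterministic and $y$ is fixed. So $(s',p)$ determines $s$, and for fixed $s'$ the possible $p$ form a prefix-free set. Now sum, using Kraft's inequality.
\end{proof}

In particular, a run that passes a nonempty $H$ with $e$ provided bits satisfies
\begin{equation}\label{eq.pass}
2^{-e}\le W(H).
\end{equation}

\begin{lemma}[Halving]\label{lem.half}
Fix a weighting, and an algorithm that computes integers $D_j,L_j\in[0,D]$ from $D$ and $j$. Let $u_0$ be a string and $b\ge0$ an integer such that the history $H_0=(u_0,C(u_0)+D_0)$ has $W(H_0)\le2^b$. Put $M=\max\{2,D,b,|u_0|\}$ and
\[ B_0=2^b,\qquad B_j=B_{j-1}/2+\lfloor 2^{D_j-L_j}/M\rfloor. \]
Then there are a number $a=O(\log M)$ and strings $u_1,u_2,\ldots$, where $u_j$ extends $u_{j-1}$ by $L_j+3a$ bits, such that the histories $H_j=(u_l,C(u_l)+D_l)_{l\le j}$ satisfy $W(H_j)\le B_j$.
\end{lemma}

\begin{proof}
Let $a=c\lceil\log M\rceil$. The constants hidden in this proof do not depend on $c$. We can therefore choose $c$ so large that each term $O(\log(M+a))$ below is at most $a-\log M$, and the term $O(M+a)$ is less than $2^{a-1}$.

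Suppose $u=u_{j-1}$ has been constructed. Put $k=C(u)$ and $h=k+D_j+a$. Let $g$ be the $a$-bit representation of $k\bmod2^a$, which we call the \emph{header}. We shall take $u_j=ugv$ with $|v|=L_j+2a$. Call a string $s$ \emph{long} if $|s|>h$, and \emph{short} otherwise.

\begin{claim}\label{cl.know}
From a shortest program for $u$ and $O(\log(M+a))$ further bits one can compute $j$, $g$, $h$, $B_{j-1}$ and $H_{j-1}$.
\end{claim}

\begin{proof}
The further bits give $D,a,b,|u_0|$. The program gives $u$, and its length gives $k$. The lengths $|u_l|$ are computable and strictly increasing, so we find $j$ and the earlier headers. These give every $C(u_l)$ modulo $2^a$. Adding or deleting a block changes the complexity by $O(M+a)$, which is less than $2^{a-1}$. Working back from $k$, we recover every $C(u_l)$ exactly.
\end{proof}

\emph{Case 1: for some $v$, the sum of $w(H_{j-1},ugv,s)$ over long $s$ exceeds $B_{j-1}/2$.}
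By (W1) we can search for such a $v$. Take the first one found. By Claim~\ref{cl.know},
\[ C(ugv)\le k+O(\log(M+a))\le k+a. \]
Hence $C(u_j)+D_j\le h$, and no long string contributes to $W(H_j)$. By (W3), $W(H_j)\le B_{j-1}/2$.

\emph{Case 2: there is no such $v$.}
By Lemma~\ref{lem.few}, the number of short $s$ with $\delta(s)\in u\{0,1\}^{L_j+3a}$ is at most
\[ 2^{D_j+a+O(\log(M+a))}\le2^{D_j+2a}/M. \]
There are $2^{L_j+2a}$ choices of $v$. So for some $v$, at most $\lfloor2^{D_j-L_j}/M\rfloor$ short strings decode to $ugv$. Take this $v$. Each of these strings has weight at most $1$, the other short strings have weight $0$ by (W2), and the long ones weigh at most $B_{j-1}/2$ together. Hence $W(H_j)\le B_j$.
\end{proof}

In Case 1 much of the weight has given up searching, and this very fact describes $v$ briefly. In Case 2 we choose a block for which almost nobody who keeps searching can succeed. Note that $B_j=B_{j-1}/2$ whenever $L_j=D_j$.

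\begin{theorem}[Space-irreversibility trade-off]\label{th.main}
(i) For every store and every $D\ge2$ there is an infinite sequence $\omega$ with the following property. If a run on $\omega_{1:n}$ has excess at most $D$ and at most $E$ provided bits, then
\[ n\le DE+D^2/2+O((D+E)\log D), \]
however many bits it erases.

(ii) There is a reversible store that erases nothing and has the following property. If $n\le DE+D^2/2$, then every $x$ of length $n$ has a run with excess at most $D+O(\log n)$ and at most $E$ provided bits.
\end{theorem}

\begin{proof}
(i) Apply Lemma~\ref{lem.half} to the weighting of Lemma~\ref{lem.weight}, with
\[ u_0=\epsilon,\qquad D_j=D,\qquad L_j=\min\{j,D\},\qquad b=D+C(\epsilon)+1. \]
There are fewer than $2^b$ strings of length at most $C(\epsilon)+D$, so $W(H_0)\le 2^b$. Also $a=O(\log D)$. Let $\omega$ be the limit of the $u_j$. The rounded terms vanish for $j\ge D$, and therefore
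\[ 2^jB_j\le2^b+\sum_{l=1}^{D-1}2^l\cdot2^{D-l}/M\le2^{b+1}. \]
If the run reads all of $u_j$, then it passes $H_j$, and (\ref{eq.pass}) gives $j\le E+b+1$. Hence
\[ n<|u_{E+b+2}|=D(D+1)/2+D(E+O(1))+3a(D+E+O(1)). \]

(ii) We may assume $D\le2n$. Use the store of Section~\ref{sec.upper} with $\ell_j=\min\{j,D\}$ and $r=D$. The first $D+E$ blocks cover the record. During block $j\le D$ the memory contains at most $D-j$ unused advice bits, and $\ell_j=j$. Afterwards it contains none, and $\ell_j=D$. In both cases Lemma~\ref{lem.code} bounds the excess by $D+O(\log n)$.
\end{proof}

Landauer's principle charges only for erased bits. To obtain a trade-off in this measure we reverse time.

\begin{corollary}[Printing]\label{cor.print}
Let $f=\sqrt{E^2+2n}-E$.

(i) There is a printer, needing no provided bits, that prints every record of length $n$ with at most $E$ erasures and excess at most $f+O(\log n)$.

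(ii) For every printer and all $n,E$, some record of length $n$ cannot be printed with at most $E$ erasures and excess below $f-O(\log n)$. This holds however many bits are provided.
\end{corollary}

\begin{proof}
We have $fE+f^2/2=n$. For (i), take $D=\lceil f\rceil$ in Theorem~\ref{th.main}(ii) and run the store backward.

For (ii), the bound of Theorem~\ref{th.main}(i) is at most $D'E+D'^2/2$, where $D'=D+c\log D$ for a constant $c$. Take $D=\lfloor f-c\log(2n)\rfloor-1$. If $D\ge2$, then $D'<f$, so $\omega_{1:n}$ cannot be printed with excess $D$ and $E$ erasures. If $D<2$, then $f=O(\log n)$, and it is enough to note that $|m|\ge C(\delta(m))-O(1)$.
\end{proof}

Thus, without erasure, a printer needs $\sqrt{2n}\pm O(\log n)$ spare bits in the worst case. For $\log n\ll D\ll\sqrt n$, the worst-case number of erasures is $(1+o(1))n/D$: doubling the spare memory halves the heat.

\subsection{Erasing On-Line}

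\begin{theorem}[Irreversibility cost of on-line erasure]\label{th.erase}
There is a reversible on-line machine on which every record of length $n$ has a run with overhead at most $\sqrt{2n}+O(\log n)$. For every reversible on-line machine and every $n$, there is a record of length $n$ all of whose runs have overhead at least $\sqrt{2n}-O(\log n)$.
\end{theorem}

\begin{proof}
For the upper bound, use the store of Section~\ref{sec.upper} with $r=0$, modified to start with empty memory and to take $\pi$ from the supply. Put $J=\lceil\sqrt{2n}\,\rceil$ and $\ell_j=J+1-j$ for $1\le j\le J$. These blocks cover the record. During block $j$ we have $e_i=j+O(\log n)$ and $|m_i|\le C(x_{1:i})+J-j+O(\log n)$, and nothing is erased.

For the lower bound, convert the given machine into a store that keeps its erased bits. Its memory $s_i$ encodes $(m_i,q_i)$ in $|m_i|+|q_i|+O(\log(|m_i|+2))$ bits. Its decoder runs the given machine backward to the start state, and so recovers $x_{1:i}$. A run with overhead $R\le n$ then satisfies
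\begin{equation}\label{eq.budget}
|s_i|+e_i\le C(x_{1:i})+D\qquad(0\le i\le n)
\end{equation}
for every $D\ge R+O(\log n)$. It suffices to find, for large $n$, a record on which (\ref{eq.budget}) is impossible with $D=\sqrt{2n}-O(\log n)$.

Apply Lemma~\ref{lem.half} to the weighting of the runs that start from the code of $(\epsilon,\epsilon)$. Take $u_0=\epsilon$, $b=0$, $D_0=D$, and $D_j=L_j=\max\{D+1-j,0\}$ for $j\ge1$. Then $B_j=2^{-j}$.

A run obeying (\ref{eq.budget}) passes $H_0$. If it passes $H_{j-1}$, then by (\ref{eq.pass}) it has already been provided with at least $j-1$ bits. By (\ref{eq.budget}), its memory after $u_j$ has length at most $C(u_j)+D-(j-1)$, so it passes $H_j$. By induction it has been provided with at least $j$ bits after $u_j$.

On the other hand, $C(x_{1:i})\le|s_i|+c_1$ for a constant $c_1$, so (\ref{eq.budget}) gives $e_i\le D+c_1$. Hence no such run reads all of $u_{D+c_1+1}$. This string has length $D^2/2+O(D\log D)$, which is at most $n$ if $D=\lfloor\sqrt{2n}-c_2\log n\rfloor$ for a large constant $c_2$. Pad it to length $n$.
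\end{proof}

\section{Trade-off Hierarchy}

The hard record in Theorem~\ref{th.main} depends on $D$. At the loss of a logarithmic factor, one record serves for a whole range of $D$.

\begin{theorem}[Space-irreversibility hierarchy]\label{th.hier}
For every store there is a constant $c$ such that, for every large $n$, some $x$ of length $n$ has the following property. Whenever $\log n\le D\le\frac1c\sqrt{n/\log n}$, every run on $x$ with excess at most $D$ is provided with at least $n/(cD\log n)$ bits.
\end{theorem}

\begin{proof}
We append one segment of length $N=\lfloor n/\log n\rfloor$ for each power of two $D$ between $\log n$ and $\sqrt n$, and then pad to length $n$.

Let $u_0$ be the string built before the segment for $D$. Use the weighting of Lemma~\ref{lem.weight}, with $D_j=L_j=D$. By Lemma~\ref{lem.few} we can take $b=D+O(\log n)$ in Lemma~\ref{lem.half}, and then $a=O(\log n)$. Let the segment be the first $N$ bits that Lemma~\ref{lem.half} appends to $u_0$. It contains
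\[ j=\lfloor N/(D+3a)\rfloor=\Omega(n/(D\log n)) \]
complete blocks. By (\ref{eq.pass}), a run with excess at most $D$ is provided with at least $j-b$ bits. Since $b=O(D)$, we have $b\le j/2$ for $D\le\frac2c\sqrt{n/\log n}$ if $c$ is large. For other values of $D$, round up to a power of two.
\end{proof}

The store of Theorem~\ref{th.main}(ii) needs only $O(n/D)$ provided bits once $D$ exceeds a suitable multiple of $\log n$. So for this store, within the stated range, the cost of the one record $x$ falls strictly each time $D$ is multiplied by a suitable multiple of $\log n$. The same holds for the erasures of the corresponding printer. We leave open whether the factor $\log n$ in Theorem~\ref{th.hier} is necessary.

\section{Extreme Trade-offs}

For constant $D$, Theorem~\ref{th.main}(i) requires $\Omega(n)$ provided bits. This is as much, up to a constant factor, as providing the record itself. The obstacle remains even if the advice may be kept free of charge and consulted again, and if we ask only for the \emph{length} of a short description.

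\begin{theorem}\label{th.gacs}
For every $D\ge2$ there is an infinite sequence $\omega$ with the following property. If a program $p$ satisfies $C(u)\le U(p,u)\le C(u)+D$ for all prefixes $u$ of $\omega_{1:n}$, then
\[ |p|\ge\frac{n}{D+O(\log D)}-O(\log n). \]
Conversely, for every $x$ of length $n\ge D$, a program of length $n/D+O(\log n)$ does this for all prefixes of $x$, with $D+O(\log n)$ in place of $D$.
\end{theorem}

\begin{proof}
Give each $p$ the mass $2^{-|p|}/((|p|+1)(|p|+2))$. These masses sum to $1$. Let $s_p(y)$ be the first program for $y$ of length at most $U(p,y)$ that a dovetailed search finds, if there is one. Let $w(H,y,s)$ be the total mass of those $p$ for which $s_p(y)=s$ and $|s_p(u)|\le h$ for all $(u,h)$ in $H$.

This is a weighting, with $U$ as decoder, because $W(H)$ is just the mass of the programs that meet the conditions in $H$. Apply Lemma~\ref{lem.half} with $u_0=\epsilon$, $b=0$ and $D_j=L_j=D$. A program as in the theorem has mass at most $2^{-j}$, where $j=\lfloor n/(D+3a)\rfloor$. This gives the lower bound.

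For the converse, take $\ell_j=D$ in the proof of Lemma~\ref{lem.code}. The advice bits determine the levels. By Claims~\ref{cl.kappa} and~\ref{cl.level}, $C(x_{1:i})-O(\log n)\le h(i)\le C(x_{1:i})+D$. Output $h(i)$ plus a suitable multiple of $\lceil\log n\rceil$.
\end{proof}

Each single prefix $u$ has $C(C(u)|u)\le\log n+O(1)$. Asking one program to serve for all prefixes of one string therefore raises the complexity of complexity from logarithmic to linear.

\section{Trading Time for Energy}

We now return to the off-line setting. Let $UR$ be the universal reversible machine of \cite{LV96}. We use only that $U$ and $UR$ simulate with polynomial overhead, and that pairing and unpairing take polynomial time. Let $C^t(x|y)$ be the conditional complexity with at most $t$ steps allowed. Let $E^t(x,y)$ be the least $|p|+|q|$ such that $UR$ converts $\langle x,p\rangle$ into $\langle y,q\rangle$ in at most $t$ steps. Put
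\[ S^t(x,y)=C^t(x|y)+C^t(y|x). \]
Without time bounds, the Fundamental theorem says that cost and sum agree up to a logarithmic term. With time bounds, one can provide both programs, compute $y$, cancel $x$, and erase both programs. For some constant $c_0$ and all $t\ge\max\{2,|x|+|y|\}$, this gives
\begin{equation}\label{eq.two}
E^{t^{c_0}}(x,y)\le2S^t(x,y)+c_0\log t.
\end{equation}
This is the two-string form of Equation~(1) of \cite{LV96}. If ${\rm P}={\rm NP}$, the searches in the proof of the Fundamental theorem become efficient and the factor two disappears. A lower bound must therefore rest on assumptions, unless it separates these classes. We make two.

\begin{description}
\item[Witness encryption \cite{GGSW13}.]
There are polynomial-time algorithms ${\rm Enc}$ (randomized) and ${\rm Dec}$ (deterministic) with the following properties, for circuits $\varphi$ and messages $z$ of at most $\lambda$ bits each. If $\varphi(v)=1$, then ${\rm Dec}({\rm Enc}(1^\lambda,\varphi,z),v)=z$. For every polynomial $P$, all large $\lambda$, all unsatisfiable $\varphi$ and all $z$, no circuit of size $P(\lambda)$ distinguishes ${\rm Enc}(1^\lambda,\varphi,z)$ from ${\rm Enc}(1^\lambda,\varphi,0^{|z|})$ with advantage above $1/\lambda$.
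\item[Randomized exponential time hypothesis (after \cite{IP01}).]
For some $\eta\in(0,1)$, no bounded-error algorithm decides satisfiability of 3-CNF formulas with $k$ variables in time $O(2^{\eta k})$.
\end{description}

\begin{theorem}[The factor two]\label{th.time}
Assume witness encryption and the randomized exponential time hypothesis. For every $\gamma<2$ and every $c$ there is a $\theta>0$ with the following property. For arbitrarily large $t$ there are strings $x,y$, with $y$ a prefix of $x$ and $|x|+|y|\le t$, such that
\[ E^{T}(x,y)>\gamma S+c\log t,\qquad\mbox{where } S=S^t(x,y)\mbox{ and }T=t^c2^{\theta S}. \]
\end{theorem}

\begin{proof}
We may assume that $\gamma\ge1$ is rational and that $c$ is a positive integer. Put $\beta=\gamma/2$ and $\mu=(1-\beta)\eta/4$, and choose $r$ with $\beta^r\le\eta/4$. Two integer constants $d\le g$ are specified below. They depend only on $c$, $\gamma$, the machines and the encryption scheme. Choose a rational $\alpha>0$ with $2\alpha g^{r+1}\le\mu$, and put $\theta=\alpha/2$. Suppose the conclusion fails for this $\theta$.

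Let $k$ be large. Consider a power of two $\lambda\ge2^{\alpha k}$ with $g\log\lambda\le\mu k$, and a circuit $\varphi$ of at most $\lambda$ bits with $\nu\le k$ inputs. Draw $z$ uniformly from $\{0,1\}^{3k}$, and put
\[ y={\rm Enc}(1^\lambda,\varphi,z),\qquad x=yz,\qquad t=\lambda^d. \]
We obtain $y$ from $x$ by deleting $3k$ bits, and $x$ from $y$ by decrypting with any satisfying assignment. So we can fix $d$ such that $|x|+|y|\le t$ and, if $\varphi$ is satisfiable, $S^t(x,y)\le\nu+d\log\lambda$. Put
\[ B=\lfloor\gamma(\nu+d\log\lambda)+c\log t\rfloor, \]
and call $(x,y)$ \emph{cheap} if $E^{t^{c+1}}(x,y)\le B$.

\begin{claim}\label{cl.circuit}
For a suitable $g$, one can construct from $x,y$ in time $\lambda^g$ a circuit $\varphi'$ that is satisfiable if and only if $(x,y)$ is cheap. It has at most $B/2+2\le\beta\nu+g\log\lambda$ inputs.
\end{claim}

\begin{proof}
If $|p|+|q|\le B$, then one of $p,q$ has at most $B/2$ bits. The input of $\varphi'$ encodes that string and says which of the two it is. The circuit runs $UR$ for at most $t^{c+1}$ steps, forward from $\langle x,p\rangle$ or backward from $\langle y,q\rangle$. It accepts if it reaches the other end with $|p|+|q|\le B$.
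\end{proof}

Since $\mu\le1-\beta$, the circuit $\varphi'$ has at most $k$ inputs, and $B\le2k$. We also take $g$ so large that a circuit of at most $\lambda$ bits can be evaluated in time $\lambda^g$.

\begin{claim}\label{cl.sound}
If $\varphi$ is satisfiable, then so is $\varphi'$. Otherwise $\varphi'$ is satisfiable with probability at most $2^{1-k}+1/\lambda$.
\end{claim}

\begin{proof}
In the first case $S\le2k$, so $t^c2^{\theta S}\le t^c2^{\alpha k}\le t^{c+1}$. By our supposition the pair is cheap.

In the second case, first let $y$ encrypt $0^{3k}$ instead of $z$. Then $z$ is independent of $y$. By reversibility, $\langle y,q\rangle$ determines at most one $x$, so the pair is cheap with probability at most $2^{B+1-3k}\le2^{1-k}$. Now fix $z$. Cheapness can be decided from $y$ by constructing $\varphi'$ and trying all its inputs. This takes a circuit of size $2^k\lambda^{O(1)}\le\lambda^{1/\alpha+O(1)}$, which is polynomial in $\lambda$. So encrypting $z$ changes the probability by at most $1/\lambda$. Average over $z$.
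\end{proof}

Start with a 3-CNF formula in $k$ variables and $\lambda_0=2^{\lceil\alpha k\rceil}$. Apply the transformation $r$ times, with $\lambda_{j+1}=\lambda_j^g$. The choice of $\alpha$ ensures that $g\log\lambda_j\le\mu k$ for all $j\le r$. By Claim~\ref{cl.circuit}, the final circuit has at most
\[ \beta^rk+\mu k/(1-\beta)\le\eta k/2 \]
inputs. By Claim~\ref{cl.sound}, with probability $1-o(1)$ it is satisfiable exactly when the formula is. Constructing it and trying all its inputs takes time $O(2^{\eta k/2+\mu k})$. This contradicts the exponential time hypothesis.
\end{proof}

Comparison with (\ref{eq.two}) shows that, for $c\ge c_0$, these pairs satisfy $(2-\gamma)S>(c-c_0)\log t$. So the gap is not an effect of the logarithmic term. Under the two assumptions, any constant improvement of the factor two takes time exponential in $S$. The side information $y$ is essential to the proof, and the case $y=\epsilon$ is not settled here.

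\end{document}
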